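# Rounding Flows under Subadditive Energy Constraints via Nonlinear Iterative Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study flows in a directed network where the energy spent by a node is a monotone subadditive function, given by a value oracle, of the set of its incident edges that carry flow. We give a randomized polynomial time algorithm that rounds any fractional flow $x\in[0,1]^E$ of integral value to an integral flow of the same value and no larger cost. Every node spends at most 16 times its *expected* energy under independent rounding of $x$, plus 9 times the energy of its most expensive edge. This holds at all nodes simultaneously, with no dependence on the size of the network, the degrees, or the lengths of the paths.

For nodes with $d$ additive batteries each, we obtain a $k$-flow of at most optimal cost that violates the batteries by a factor $O(\log d/\log\log d)$. This order is best possible unless $\mathrm{NP}\subseteq \mathrm{BPTIME}(n^{O(\log\log n)})$. The results follow from a rounding theorem for arbitrary monotone functions. When energy depends only on leaving edges, the method also handles intersecting supermodular connectivity requirements, at twice the cost.

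**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

### 1.1 Problem definition and motivation

Routing in a sensor network is limited by the resources of the nodes. A fractional routing can often be found by linear programming, but packets cannot be split. The basic question, studied by Bodlaender et al. [4] and Nutov [12], is how much is lost by insisting on an integral routing. In their model a node has one battery, and its consumption is a sum of edge weights. Nutov [12] showed that a fractional $k$-flow can then be rounded with no increase in cost and with battery violation at most 4.

A single sum is a restrictive model. A node pays for reception as well as transmission, and it has several resources. One transmission may serve several neighbors, and packets may share a frame or a start-up cost. We ask whether a guarantee independent of the network survives when energy is only assumed to be monotone and subadditive.

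Let $G=(V,E)$ be a directed graph, with parallel edges allowed and no loops. Let $\delta^{out}(v)$ and $\delta^{in}(v)$ be the sets of edges leaving and entering $v$, and let $\delta(v)$ be their union. An *energy function* is a set function $g$ with $g(\emptyset)=0$ and $g(A)\le g(A\cup B)\le g(A)+g(B)$. All set functions are given by value oracles.

**Min-Cost $k$-Flow with Subadditive Energy Constraints**

*Instance:* A directed graph $G=(V,E)$ with costs $c\ge 0$, an energy function $g_v$ on $\delta(v)$ and a bound $b(v)$ for every node $v$, nodes $r,s$, and an integer $k$.

*Objective:* Find a cheapest $F\subseteq E$ that contains $k$ edge-disjoint $rs$-paths and has $g_v(F\cap\delta(v))\le b(v)$ for all $v$.

In the case of *$d$ batteries*, node $v$ has nonnegative weights $w_{v,1},\dots,w_{v,d}$ on $\delta(v)$ and positive capacities $b_{v,1},\dots,b_{v,d}$. Here $g_v(S)=\max_i w_{v,i}(S)/b_{v,i}$ and $b(v)=1$.

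The *excess* of a vector $x$ at $v$ is $x(\delta^{in}(v))-x(\delta^{out}(v))$. A *fractional flow* is a rational $x\in[0,1]^E$ whose excesses are all integers. A *rounding* of $x$ is an edge set $F$ whose characteristic vector $1_F$ has the same excesses. This covers $k$-flows, assignments of jobs to machines, and bipartite $b$-matchings. Larger edge values are handled by setting aside their integer parts.

For $p\ge 0$, let $R(p)$ contain each edge $e$ independently with probability $\min\{p_e,1\}$. For a function $g$ on the subsets of $U$, let
$$\hat g(p)=\mathbb E\,[\,g(R(p)\cap U)\,].$$
Thus $\hat g_v(x)$ is what $v$ would pay on average if it could round its own edges independently, ignoring flow conservation and all other nodes.

### 1.2 Our results

We show that a single integral flow meets all these averages, up to constants. Let $\gamma_v=\max_e g_v(\{e\})$. Our algorithms succeed with probability $1-\zeta$, in time that is also polynomial in $\log(1/\zeta)$.

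**THEOREM 1.1.** *There is a randomized polynomial time algorithm that, given a fractional flow $x$, costs $c$, and an energy function $g_v$ on $\delta(v)$ for every $v$, computes a rounding $F$ of $x$ with $c(F)\le c\cdot x$ and*
$$g_v(F\cap\delta(v))\le 16\,\hat g_v(x)+9\,\gamma_v\qquad\text{for all }v\in V .$$

This gives an approximation algorithm whenever one can find a cheap $x$ with small values $\hat g_v(x)$. For batteries, the natural LP does so.

**THEOREM 1.2.** *Suppose that every node has $d$ batteries.*

*(i) In randomized polynomial time one can either establish that the $k$-flow instance is infeasible, or find $k$ edge-disjoint $rs$-paths of at most optimal cost that violate every battery by a factor $O(\log d/\log\log d)$.*

*(ii) With $d$ part of the input, violation $o(\log d/\log\log d)$ cannot be achieved in randomized polynomial time unless $\mathrm{NP}\subseteq \mathrm{BPTIME}(n^{O(\log\log n)})$.*

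*(iii) Suppose that edges may be used repeatedly, and that every weight is at most $1/\beta$ of the corresponding capacity, where $\beta\ge 20$. Let $k^*<\infty$ be the maximum value of a real-valued $rs$-flow that respects the batteries. In randomized polynomial time one can find an integral flow of value at least $\lfloor k^*/(200\,d^{64/\beta})\rfloor$ that violates no battery.*

Theorem 1.1 follows from a statement that needs no subadditivity. Call $\delta^{out}(v)$ and $\delta^{in}(v)$ the *stars* with *center* $v$, and index the stars as $E_j$, $j\in J$, where $|J|=2|V|$.

**THEOREM 1.3.** *Let $x$ be a fractional flow, and let $g_j:2^{E_j}\to[0,1]$ be nondecreasing for every $j\in J$. In randomized time polynomial in the input size and $1/\varepsilon$, one can compute a rounding $F$ of $x$ with $c(F)\le c\cdot x$, and sets $B_j\subseteq E_j$, so that for all $j$*
$$|(F\cap E_j)\setminus B_j|\le 4\qquad\text{and}\qquad \hat g_j\big(\tfrac12 1_{B_j}\big)\le \hat g_j(4x)+\varepsilon .$$

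For example, let every star have an arbitrary family of feasible subsets, closed under taking subsets. Suppose that $R(4x)\cap E_j$ is feasible with probability at least $2/3$ for each $j$. Take $g_j$ to be the indicator of infeasibility and $\varepsilon=1/10$. A uniformly random subset of $B_j$ and its complement in $B_j$ are then both feasible with positive probability. Hence **in every star, $F$ is covered by two feasible sets and four more edges**. Unlike in the Lovász Local Lemma, the failure probability need not be small compared with the degrees.

The method also applies to directed network design. An integer valued function $h$ on the nonempty subsets of $V$ is *intersecting supermodular* if $h(S)+h(T)\le h(S\cap T)+h(S\cup T)$ whenever $S\cap T\ne\emptyset$. Let
$$P_h=\{x\in[0,1]^E:\ x(\delta^{in}(S))\ge h(S)\text{ for all }\emptyset\ne S\subseteq V\}.$$
The main example is $k$ edge-disjoint broadcast trees rooted at $r$, where $h(S)=k$ if $r\notin S$ and $h(S)=0$ otherwise.

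**THEOREM 1.4.** *Let $h$ be intersecting supermodular, let $x\in P_h$ be rational, let $c\ge0$, and let $g_v$ be an energy function on $\delta^{out}(v)$ for every $v$. In randomized polynomial time one can compute $F$ with $1_F\in P_h$, $c(F)\le 2\,c\cdot x$, and*
$$g_v(F\cap\delta^{out}(v))\le 16\,\hat g_v(x)+6\,\gamma_v\qquad\text{for all }v\in V .$$

For one additive weight per node, results of this type, with better constants, are due to Shmoys and Tardos [17] for assignments, and to Nutov [12, 13] for flows and for intersecting supermodular requirements. The unweighted case was studied in [2].

For $d$ weights, iterative relaxation loses a factor $O(d)$. Randomized rounding [15], and Bansal's combination of it with iterated rounding [1], need a union bound over all nodes. Harris and Srinivasan [9] achieve violation $O(\log D/\log\log D)$ for assignment problems with column sums at most $D$. This gives the factor in Theorem 1.2(i) for machine scheduling, but for flows $D$ grows with the length of the paths. We know of no earlier guarantee independent of the network for general subadditive functions.

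The shape of Theorem 1.3 is related to conjectures of Talagrand [18] on spread random sets. Li [11] proved that a spread set can be covered by two product samples. Fang and Wang [6] proved that, after thinning, it is dominated by a product sample of proportional density. These results compare distributions, while we need one outcome that is good at every node. We do not use them.

Our algorithm keeps a *nonlinear* constraint for each star. The main point is that, in suitable coordinates, the function $\hat g$ has enough directions of nonpositive curvature for the dimension count of iterative rounding to work. Moving orthogonally to gradients and to directions of large curvature is an idea from discrepancy theory, see [3, 14].

*Remark.* The term $\gamma_v$ is unavoidable. Take $k$ internally disjoint $rs$-paths of length two with unit weights, and send $1/k$ along each. Every rounding makes some middle node transmit a whole packet. For $k>4$ this example contradicts Lemma 2.3 of [12], on which the $\lfloor k/16\rfloor$ guarantee stated there rests. We use neither statement.

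## 2. PROOF OF THEOREMS 1.1 AND 1.2

In this section we assume Theorem 1.3. We need two standard facts.

**LEMMA 2.1.** *For an energy function $g$, a set $B$, a vector $x\in[0,1]^E$ and an integer $t\ge1$, we have $g(B)\le 2\hat g(\frac12 1_B)$ and $\hat g(tx)\le t\,\hat g(x)$.*

**PROOF.** A uniformly random subset of $B$ and its complement in $B$ have the same distribution, and they cover $B$. This gives the first inequality.

For the second, choose independent uniform points $\omega_e\in\mathbb R/\mathbb Z$. For $i=1,\dots,t$ let $R_i=\{e:\omega_e\in[(i-1)x_e,\,ix_e) \bmod 1\}$. Each $R_i$ is distributed as $R(x)$, and their union is distributed as $R(tx)$. □

**Proof of Theorem 1.1.** If $\gamma_v=0$ then $g_v\equiv0$, and we give the stars of $v$ the zero function. Otherwise we give them the restrictions of $g_v/(|E|\gamma_v)$, which take values in $[0,1]$. Apply Theorem 1.3 with $\varepsilon=1/(4|E|)$. By Lemma 2.1, a star $E_j$ with center $v$ satisfies
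$$g_v(F\cap E_j)\le g_v(B_j)+4\gamma_v\le 2\big(4\hat g_v(x)+\gamma_v/4\big)+4\gamma_v .$$
Adding the bounds for the two stars of $v$ proves the theorem. □

**Proof of Theorem 1.2.** Let $w_1,\dots,w_d$ have entries in $[0,1]$, and let $w_i\cdot x\le\mu$ for all $i$. For $\lambda>1$ we have $\mathbb E\,\lambda^{w_i(R(x))}\le \exp((\lambda-1)\mu)$. By Jensen's inequality,
$$\mathbb E\max_i w_i(R(x))\le\frac{\ln d+(\lambda-1)\mu}{\ln\lambda}.\tag{1}$$

(i) Scale all capacities to 1, and delete every edge that by itself exceeds a capacity. Compute a cheapest fractional $rs$-flow $x$ of value $k$ that respects all batteries. If there is none, the instance is infeasible. Otherwise $\gamma_v\le1$, and (1) with $\mu=1$ and $\lambda=2+\ln d$ gives $\hat g_v(x)=O(\log d/\log\log d)$. Apply Theorem 1.1.

(ii) This is a routine reduction, included for completeness. An analogous bound for congestion appears in [5].

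The PCP theorem and parallel repetition [16] turn a SAT instance of size $n$, for any $t\ge2$, into a Label Cover instance of size $n^{O(\log t)}$ with degrees and alphabets of size $t^{O(1)}$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise every labeling satisfies less than a $1/t^2$ fraction. Take $t=\lceil\log n\rceil$.

Create a node for each constraint. Give it one edge to $s$, and one edge from $r$ for each pair of labels that satisfies it. Let $k$ be the number of constraints. For each variable, and each set of $t$ edges that give it $t$ distinct labels, give $r$ a battery of capacity 1 with weight 1 on these edges and 0 elsewhere.

A satisfying labeling yields a feasible $k$-flow. Conversely, a $k$-flow with violation less than $t$ gives each variable fewer than $t$ labels. Choosing among them at random satisfies at least a $1/t^2$ fraction of the constraints in expectation. Finally, $d\le n^{O(\log t)}t^{O(t)}=\exp(O(t\log t))$. So $\log d/\log\log d=O(t)$, and the instance has size $n^{O(\log\log n)}$.

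(iii) Scale all capacities to $\beta$, so that all weights are at most 1. Let $\lambda=\exp(1)\cdot d^{64/\beta}$, and choose a rational $K$ with $64\lambda\le K\le 200\,d^{64/\beta}$. Scale an optimal real-valued flow down to a flow $y$ of value $\lfloor k^*/K\rfloor$.

Apply Theorem 1.1 to $x=y-\lfloor y\rfloor$ with $g_v=\max_i w_{v,i}$, and return $\lfloor y\rfloor+1_F$. By (1) with $\mu=\beta/K$, we have $\hat g_v(x)\le\beta/64+\beta/64$. Every load is therefore at most $\beta/64+\beta/2+9\le\beta$. □

## 3. PROOF OF THEOREM 1.3

### 3.1 Nonlinear degree constraints

For $a\in[0,1]$ let
$$\varphi(a)=\frac{2a}{2a+\exp(a-1/2)} .$$
This function is smooth and increasing, $\varphi(1/2)=1/2$, and $\varphi(a)\le4a$. On $(0,1)$, the function $\ell=\ln\frac{\varphi}{1-\varphi}$ equals $\ln(2a)-a+\frac12$, so
$$\ell'(a)=\frac{1-a}{a},\qquad \ell''(a)=-\frac1{a^2}.$$

The algorithm maintains a vector $z\in[0,1]^E$. Let $I=\{e:0<z_e<1\}$ be the set of *fractional* edges, and let $\langle a\rangle$ denote the distance from $a$ to the nearest integer. With $\varphi$ applied coordinatewise, define
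$$\Phi_j(z)=\hat g_j(\varphi(z)),\qquad \sigma_j(z)=\sum_{e\in E_j}\langle z_e\rangle .$$
Gradients and Hessians are taken with respect to the coordinates in $I$.

**LEMMA 3.1.** *If $g_j$ is nondecreasing, then $\nabla^2\Phi_j(z)\preceq M-D$, where $D$ is nonnegative and diagonal, $M$ is positive semidefinite with nonnegative entries, $M_{ef}=0$ unless $e,f\in E_j$, and*
$$M_{ee}\le(1-z_e)^2D_{ee}\qquad\text{for all }e\in I .$$

**PROOF.** A nondecreasing function is a constant plus a nonnegative combination of nondecreasing $0/1$ functions. The conclusion is preserved by such combinations. So assume that $g=g_j$ is $0/1$ valued, and consider only edges of $I\cap E_j$.

Let $p=\varphi(z)$, $q=1-p$, $R=R(p)\cap E_j$, and $G_e=\partial\hat g/\partial p_e\ge0$. Define the $0/1$ random variables
$$P_e^-=g(R)-g(R-e),\qquad P_e^+=g(R+e)-g(R).$$
Then $\mathbb E P_e^-=p_eG_e$ and $\mathbb E P_e^+=q_eG_e$.

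Fix $e\neq f$ and condition on $R\setminus\{e,f\}$. Now $g$ is a monotone function of two bits. Its mixed second difference is $1$ if this function is AND, $-1$ if it is OR, and $0$ otherwise. Moreover:

- $P_e^-P_f^-=1$ exactly when the function is AND and $e,f\in R$;
- $P_e^+P_f^+=1$ exactly when the function is OR and $e,f\notin R$.

Therefore
$$\frac{\partial^2\hat g}{\partial p_e\partial p_f}=\frac{\mathbb E[P_e^-P_f^-]}{p_ep_f}-\frac{\mathbb E[P_e^+P_f^+]}{q_eq_f}.\tag{2}$$
This is the second order form of Russo's formula, cf. [7, Section 2.4].

Write $\ell'_e=\ell'(z_e)$ and $\ell''_e=\ell''(z_e)$. Then
$$\varphi'(z_e)=p_eq_e\ell'_e,\qquad \varphi''(z_e)=p_eq_e\big((q_e-p_e)(\ell_e')^2+\ell_e''\big).$$
Let $a_e=q_e\ell'_eP_e^-$ and $b_e=p_e\ell'_eP_e^+$, and put $M=\mathbb E[aa^T]$ and $N=\mathbb E[bb^T]$. By (2), the matrices $\nabla^2\Phi_j$ and $M-N$ agree off the diagonal. On the diagonal,
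$$(\nabla^2\Phi_j)_{ee}=\varphi''(z_e)G_e,\qquad M_{ee}-N_{ee}=p_eq_e(q_e-p_e)(\ell'_e)^2G_e .$$
Hence $\nabla^2\Phi_j=M-N-D$ with $D_{ee}=p_eq_eG_e/z_e^2$. Finally, $N\succeq0$, $a\ge0$, and $M_{ee}=q_e(1-z_e)^2D_{ee}$. □

Let $Q\subseteq[0,1]^E$ be a polytope, and let $Y$ be the linear space parallel to its affine hull. The set $I$ is the same at all points of the relative interior of $Q$, and $Y\subseteq\mathbb R^I$. The next definition plays the role that sparseness of basic solutions plays in [12].

**DEFINITION 3.1.** *Let $\emptyset\ne\mathcal A\subseteq J$. A pair $(M,\Omega)$ of matrices indexed by $I$ is* admissible *at $z$ if:*

- *$\Omega$ is diagonal with positive diagonal entries;*
- *$M$ is positive semidefinite with nonnegative entries;*
- *$M_{ef}=0$ unless $e,f\in E_j$ for some $j\in\mathcal A$;*
- *$M_{ee}\le(1-z_e)^2\Omega_{ee}$ for all $e\in I$.*

*The polytope $Q$ is* $\mathcal A$-flexible *if the following holds at every relative interior point $z$ with $\sigma_j(z)>4$ for all $j\in\mathcal A$. For every admissible pair, $Y$ has a subspace of dimension at least $|\mathcal A|+2$ on which $y^TMy\le y^T\Omega y$.*

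All polytopes that we use are defined by equations and inequalities with coefficients in $\{0,\pm1\}$. Their inequalities have integral right-hand sides, and they have polynomial time separation oracles. We assume this from now on. One can then compute minimal faces, the space $Y$, and the intersection with a line in polynomial time [8].

**THEOREM 3.2.** *Let $Q$ be $\mathcal A$-flexible, let $z^0$ be in its relative interior, and let $0<\eta\le1$. In randomized time polynomial in the input size and $1/\eta$, one can find $z\in Q$ such that:*

1. *$c\cdot z=c\cdot z^0$;*
2. *$\Phi_j(z)\le\Phi_j(z^0)+\eta$ for all $j\in\mathcal A$;*
3. *$z$ is on the relative boundary of $Q$, or $\sigma_j(z)\le4$ for some $j\in\mathcal A$.*

**PROOF.** Let $m=|E|+|\mathcal A|$ and $\tau=\eta^2/(Cm^5)$, for a large absolute constant $C$. Since $g_j$ takes values in $[0,1]$, all partial derivatives of $\Phi_j$ of order at most 3 are bounded by an absolute constant. Start at $z=z^0$, and repeat the following step until condition 3 holds.

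*The step.* Let
$$\lambda_j=\max\{\Phi_j(z)-\Phi_j(z^0),0\}\in[0,1],\qquad H=\sum_{j\in\mathcal A}\lambda_j\nabla^2\Phi_j(z).$$
The function $\hat g_j$ and its first and second partial derivatives are expectations of signed sums of at most four oracle values. By sampling and Hoeffding's inequality, we obtain rational estimates $u_j$ of $\nabla\Phi_j(z)$ and a symmetric rational estimate $\tilde H$ of $H$, each with entrywise error at most $\tau^2$. We take enough samples that all estimates in the run are accurate with the required probability.

Find a nonzero $y\in Y$ with
$$c\cdot y=0,\qquad u_j\cdot y=0\ \ (j\in\mathcal A),\qquad y^T\tilde Hy\le 2m\tau^2\|y\|_2^2.\tag{3}$$
Scale it so that $\|y\|_\infty=1$ and $y\cdot z\ge0$. Replace $z$ by $z+ty$, for the largest $t\le\tau$ with $z+ty\in Q$.

*The vector $y$ exists.* Summing Lemma 3.1 with the weights $\lambda_j$ gives $H\preceq M-D$, where $(M,\,D+\tau^2\,\mathrm{Id})$ is admissible. By flexibility, $y^THy\le\tau^2\|y\|_2^2$ on a subspace of $Y$ of dimension at least $|\mathcal A|+2$. The inequality in (3) holds on this subspace, and (3) has only $|\mathcal A|+1$ equations. To find $y$, restrict the rational form $\tilde H-2m\tau^2\,\mathrm{Id}$ to the solutions of these equations in $Y$. It is not positive definite there, and symmetric Gaussian elimination gives a witness.

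*The number of steps.* Every step except possibly the last has $t=\tau$, and increases $\|z\|_2^2$ by at least $\tau^2$. So there are at most $m/\tau^2+1$ steps.

*The potentials.* Let $\Delta_j$ be the change of $\Phi_j$ in one step. Since $|\nabla\Phi_j\cdot y|\le m\tau^2$, Taylor's formula gives
$$\Delta_j=\tfrac12t^2\,y^T\nabla^2\Phi_j\,y+O(m^3\tau^3).$$
In particular $|\Delta_j|=O(m^2\tau^2)$. By (3) we have $y^THy\le3m^2\tau^2$, so $\sum_j\lambda_j\Delta_j\le O(m^4\tau^3)$. The new value of $\lambda_j$ is at most $|\lambda_j+\Delta_j|$. Hence one step increases $\sum_j\lambda_j^2$ by at most
$$2\sum_j\lambda_j\Delta_j+\sum_j\Delta_j^2\le O(m^4\tau^3).$$
At the end $\sum_j\lambda_j^2=O(m^5\tau)\le\eta^2$, which gives condition 2.

*The size of the numbers.* Up to sign, $y$ is computed from $c$, from estimates of fixed precision, and from equations with coefficients in $\{0,\pm1\}$. Its encoding length is thus bounded by a polynomial that does not depend on $z$. The step length is $\tau$, or is determined by an inequality with integral data. So each step multiplies a common denominator of $z$ by an integer of polynomial length. The numbers remain of polynomial size, also over polynomially many applications of this theorem. □

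The statement that we need about flows is the following. It is proved in Section 3.3.

**THEOREM 3.3.** *Let $Q$ be a face of the polytope of vectors in $[0,1]^E$ with prescribed integral excesses. Let $\mathcal A\neq\emptyset$, and suppose that the sets $E_j$, $j\in\mathcal A$, are contained in distinct stars of the graph. Then $Q$ is $\mathcal A$-flexible.*

### 3.2 The algorithm

The algorithm adds auxiliary nodes and edges to the graph. The sets $E_j$ remain fixed sets of original edges. Start with $z=x$ and $\mathcal A=J$, and let $\eta=\varepsilon/(|E|+2|J|)$, where we may assume $\varepsilon\le1$.

1. While some $j\in\mathcal A$ has $\sigma_j(z)\le4$, *retire* it as follows.
   - Remove $j$ from $\mathcal A$, and let $B_j=\{e\in E_j:z_e\ge\frac12\}$ and $L_j=\{e\in E_j:0<z_e<\frac12\}$.
   - If $E_j$ is the out-star of $v$, add a node $v'$ and make it the tail of all edges of $L_j$. Add an edge $vv'$ of cost 0 and value $z(L_j)-\lfloor z(L_j)\rfloor$. An in-star is treated symmetrically.
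   - All excesses are still integers. Prescribe them from now on.
2. Let $Q$ be the minimal face of the current flow polytope that contains $z$.
3. If $\mathcal A\ne\emptyset$, update $z$ by Theorem 3.2 and go to step 1.
4. Otherwise compute a cheapest vertex of $Q$, which is integral by total unimodularity. Return the set $F$ of original edges of value 1.

For $j\in\mathcal A$, the edges of $E_j$ are still attached to their center, so Theorem 3.3 justifies step 3. Each execution of step 3 makes a new coordinate integral or causes a retirement. Integral coordinates never change, and at most $|J|$ edges are added. Thus step 3 is executed at most $|E|+2|J|$ times.

The cost never increases. Contracting the auxiliary edges restores $G$ and its excesses, so $F$ is a rounding of $x$.

Let $z$ be the vector at the time $j$ is retired. Since $\varphi(z)\ge\frac12 1_{B_j}$ and $\hat g_j$ is nondecreasing,
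$$\hat g_j\big(\tfrac12 1_{B_j}\big)\le\Phi_j(z)\le\Phi_j(x)+\varepsilon\le\hat g_j(4x)+\varepsilon .$$
The edges of $E_j$ outside $B_j\cup L_j$ have value 0, so they are not in $F$. The prescribed excess at $v'$ gives $|F\cap L_j|\le\lceil z(L_j)\rceil$, and $z(L_j)\le\sigma_j(z)\le4$. This proves Theorem 1.3, given Theorem 3.3.

### 3.3 Proof of Theorem 3.3

Fix $z$ and an admissible pair $(M,\Omega)$ as in Definition 3.1. The space $Y$ consists of the vectors in $\mathbb R^I$ with zero excess at every node. Charging one dimension for every node would be too wasteful, since many nodes may carry very little flow. We therefore impose conservation at the non-centers first, and then bound the curvature on the resulting space.

Let $V_0$ consist of the centers of the sets $E_j$, $j\in\mathcal A$, and of one node from each connected component of $(V,I)$ that contains no such center. Here and below, components and trees ignore directions. Contract $V_0$ in $(V,I)$ into a single node $o$, keeping loops. The resulting graph $G'$ is connected.

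Let $A$ be the node-edge incidence matrix of $G'$ without the row of $o$, and let $Z=\ker A$. Then $Y$ is obtained from $Z$ by imposing at most $|\mathcal A|$ more equations, one for each center.

**LEMMA 3.4.** *There are a spanning tree $T$ of $G'$ and a subspace $Z'\subseteq Z$, on which $y^TMy\le y^T\Omega y$, such that*
$$\dim Z'\ge\sum_{e\in I\setminus T}z_e(2-z_e).$$

**PROOF.** Let the columns of $W$ form a basis of $Z$ with $W^T\Omega W=\mathrm{Id}$. Put $C=WW^T$ and $\Lambda=A\Omega^{-1}A^T$. Then
$$C=\Omega^{-1}-\Omega^{-1}A^T\Lambda^{-1}A\,\Omega^{-1},\tag{4}$$
where the second term is absent if $A$ has no rows. Indeed, multiplying either side by $\Omega^{1/2}$ on the left and on the right gives the orthogonal projection onto $\Omega^{1/2}Z$.

The matrix $\Lambda$ is a reduced Laplacian of a connected graph. It is positive definite with nonpositive off-diagonal entries, so $\Lambda^{-1}$ has nonnegative entries.

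Suppose that $e\ne f$ and $M_{ef}\ne0$. Then $e$ and $f$ both leave $o$ or both enter $o$. Their columns in $A$ are thus both nonnegative or both nonpositive, and (4) gives $C_{ef}\le0$. With $\pi_e=\Omega_{ee}C_{ee}$ we get
$$\operatorname{tr}(W^TMW)=\sum_{e,f}M_{ef}C_{ef}\le\sum_eM_{ee}C_{ee}\le\sum_e(1-z_e)^2\pi_e .$$

The matrix $W^TMW$ is positive semidefinite and has order $\dim Z=\sum_e\pi_e$. The number of its eigenvalues exceeding 1 is at most its trace. The remaining eigenvectors, multiplied by $W$, span a subspace $Z'$ on which $y^TMy\le y^T\Omega y$, and
$$\dim Z'\ge\sum_e\pi_e\big(1-(1-z_e)^2\big)=\sum_e\pi_e\,z_e(2-z_e).\tag{5}$$

It remains to use the classical description of $\pi$ by random spanning trees. The matrix $U=\Omega^{1/2}W$ has orthonormal columns. For a set $S$ of $\dim Z$ rows, let $U_S$ be the corresponding square submatrix. By the Cauchy–Binet formula, the numbers $\det(U_S)^2$ form a probability distribution on these sets. The same formula, with row $e$ deleted, gives $\Pr[e\notin S]=1-\pi_e$.

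If $\det U_S\ne0$, then no nonzero vector of $Z$ vanishes on $S$. So $I\setminus S$ contains no cycle of $G'$, and by its size it is a spanning tree. Hence the right-hand side of (5) is an average of the sums $\sum_{e\in I\setminus T}z_e(2-z_e)$ over spanning trees $T$. Choose a tree whose sum is at most the average. □

**LEMMA 3.5.** *Every spanning tree $T$ of $G'$ satisfies*
$$\sum_{j\in\mathcal A}\sigma_j(z)\le2\sum_{e\in I\setminus T}\langle z_e\rangle .$$

**PROOF.** Put $\langle z_e\rangle$ tokens on each of the two ends of every edge $e\in I\setminus T$. An edge $e\in I\cap E_j$ with $j\in\mathcal A$ has an end at $o$ that corresponds to $j$, and no end corresponds to two indices. So it suffices to pay $\langle z_e\rangle$ for each end at $o$ of each edge $e\in I$. An edge outside $T$ pays with the tokens on that end.

Let $e\in T$ have an end at $o$, and let $S$ be the component of $T-o$ that contains its other end. The total excess of $S$ is an integer, and the edges outside $I$ have integral values. Hence a signed sum of the values of the edges of $I$ with exactly one end in $S$ is an integer. Only one of these edges, namely $e$, is in $T$. By the triangle inequality for $\langle\cdot\rangle$, the tokens located in $S$ amount to at least $\langle z_e\rangle$. Different edges $e$ use different components, so no token is spent twice. □

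We have $a(2-a)\ge\frac32\langle a\rangle$ on $[0,1]$. The two lemmas therefore give
$$\dim Z'\ge\tfrac34\sum_{j\in\mathcal A}\sigma_j(z)>3|\mathcal A| .$$
Consequently $\dim(Z'\cap Y)\ge2|\mathcal A|+1\ge|\mathcal A|+2$. This proves Theorem 3.3.

## 4. PROOF OF THEOREM 1.4

### 4.1 The algorithm

We now use only the stars $E_v=\delta^{out}(v)$. Their functions are normalized as in the proof of Theorem 1.1, and again $\varepsilon=1/(4|E|)$.

Start with $z=\min\{2x,1\}$ and $\mathcal A=V$. Let $F=\{e:z_e=1\}$, and let $I$ be the set of fractional edges. A subscript on $\delta$ restricts it to that edge set. We maintain
$$z(\delta_I^{in}(S))\ge2\big(h(S)-|\delta_F^{in}(S)|\big)\qquad\text{for all }\emptyset\ne S\subseteq V .\tag{6}$$
This holds initially, and it is preserved when an edge of value 0 or 1 leaves $I$. The right-hand side is intersecting supermodular. So (6) can be separated by minimizing, for each node, a submodular function over the sets that contain it.

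While $I\ne\emptyset$, do the following.

1. Remove from $\mathcal A$ every $v$ with $\sigma_v(z)\le4$. Define $B_v$ and $L_v$ as in Section 3.2, and declare $v$ *capped*. The graph is not changed.
2. *Release* every capped $v$ with $\sum_{e\in L_v\cap I}(1-z_e)<2$. A released node is never capped again.
3. Consider the polytope defined by (6) and the bounds $0\le z_e\le1$, with the coordinates outside $I$ fixed and with $z(L_v)$ fixed for every capped $v$. Let $Q$ be its minimal face that contains $z$.
4. If $\mathcal A\ne\emptyset$, update $z$ by Theorem 3.2. Otherwise move $z$ to the relative boundary of $Q$, in a direction that does not increase the cost. Update $I$ and $F$.

Step 4 is justified by the next theorem.

**THEOREM 4.1.** *The polytope $Q$ has positive dimension. If $\mathcal A\ne\emptyset$, it is $\mathcal A$-flexible.*

There are at most $|E|+2|V|$ events in which an edge leaves $I$ or a node changes its status. Between two such events, every iteration decreases $\dim Q$. So there are at most $N=(|E|+2|V|+1)(|E|+1)$ iterations, and we use $\eta=\varepsilon/N$.

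At the end, (6) gives $1_F\in P_h$, and $c(F)=c\cdot z\le2\,c\cdot x$.

While $v$ is capped we have $z(L_v)\le4$. When $v$ is released, or at the end if it never is, the number of edges of $L_v$ with positive value is
$$z(L_v)+\sum_{e\in L_v\cap I}(1-z_e)<6 .$$
Hence $|F\cap L_v|\le5$. Initially $\varphi(z)\le8x$. As in Sections 3.2 and 2, we obtain
$$g_v(F\cap E_v)\le2\big(8\hat g_v(x)+\gamma_v/4\big)+5\gamma_v\le16\hat g_v(x)+6\gamma_v .$$

### 4.2 Proof of Theorem 4.1

Let $z$ be in the relative interior of $Q$. A set is *tight* if (6) holds for it with equality. Let
$$Y_0=\{y\in\mathbb R^I:\ y(\delta_I^{in}(S))=0\text{ for all tight }S\},\qquad \mu_v=\sum_{e\in\delta_I^{out}(v)}(1-z_e).$$
The following count uses fractional tokens, in the manner of [2].

**LEMMA 4.2.** *If $I\neq\emptyset$, then $\dim Y_0\ge1+\sum_v\max\{\mu_v-1,0\}$.*

**PROOF.** Let $\chi(S)$ be the characteristic vector of $\delta_I^{in}(S)$. Suppose that two tight sets $S$ and $T$ intersect. By supermodularity, $S\cap T$ and $S\cup T$ are tight, and no edge of $I$ joins $S\setminus T$ and $T\setminus S$. Thus
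$$\chi(S)+\chi(T)=\chi(S\cap T)+\chi(S\cup T).$$
The standard uncrossing argument [2, 10] uses only this property. It gives a laminar family $\mathcal L$ of tight sets whose vectors form a basis of the span of all $\chi(S)$ with $S$ tight. So $\dim Y_0=|I|-|\mathcal L|$.

Give each node $v$ the amount $t(v)=z(\delta_I^{in}(v))+\min\{\mu_v,1\}$ of tokens. Since $|I|=z(I)+\sum_v\mu_v$, it suffices to show that $t(V)\ge|\mathcal L|+1$. If $\mathcal L=\emptyset$, this holds because the two ends of any edge of $I$ have at least one token together. Otherwise, view $\mathcal L$ as a forest under inclusion.

- Let $S$ be a leaf. Then $\chi(S)\ne0$, so $z(\delta_I^{in}(S))$ is a positive even integer. Hence $t(S)\ge2$.
- Let $S$ have exactly one child $T$. Put $E_1=\delta_I^{in}(S)\setminus\delta_I^{in}(T)$ and $E_2=\delta_I^{in}(T)\setminus\delta_I^{in}(S)$. By linear independence they are not both empty, and by tightness $z(E_1)-z(E_2)$ is an integer. So $z(E_1)+\sum_{e\in E_2}(1-z_e)$ is a positive integer. The heads of $E_1$ and the tails of $E_2$ lie in $S\setminus T$. Thus either some $v\in S\setminus T$ has $\mu_v\ge1$, or $t(S\setminus T)$ is at least this integer. In both cases $t(S\setminus T)\ge1$.

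The node sets used above are pairwise disjoint. Also, the members of $\mathcal L$ with at least two children are fewer than the leaves. Therefore $t(V)\ge|\mathcal L|+1$. □

Each capped node has $\mu_v\ge2$ and imposes one equation. By Lemma 4.2, the space $Y$ parallel to $Q$ satisfies
$$\dim Y\ge1+\sum_{v\in\mathcal A}\max\{\mu_v-1,0\}\ge1 .$$

Now let $\mathcal A\ne\emptyset$, let $\sigma_v(z)>4$ for all $v\in\mathcal A$, and let $(M,\Omega)$ be admissible. The positive semidefinite matrix $\Omega^{-1/2}M\Omega^{-1/2}$ has trace at most $\sum_{v\in\mathcal A}\sum_{e\in E_v\cap I}(1-z_e)^2$. So $y^TMy\le y^T\Omega y$ holds on a subspace of $\mathbb R^I$ whose codimension is at most this sum. The intersection of that subspace with $Y$ has dimension at least
$$1+\sum_{v\in\mathcal A}\Big(\sum_{e\in E_v}z_e(1-z_e)-1\Big)\ \ge\ 1+\sum_{v\in\mathcal A}\Big(\frac{\sigma_v(z)}2-1\Big)\ >\ 1+|\mathcal A| .$$
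This proves Theorem 4.1, and with it Theorem 1.4.
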